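# Rational Neural Networks with Arbitrary Activation Functions and Powers: The Optimal Exponent of Approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rational neural networks, $r$-th powers, Ridge functions, Uniform approximation, Lipschitz space, Lower bounds.

**ABSTRACT**

Neural network operators of rational type divide one sum of neurons by another, and their errors have been observed to decrease when the neurons are raised to a power $r$. This study determines how much division and powers can gain. Quotients of two sums of $n$ ridge functions in $s\ge2$ variables are shown to approximate the Lipschitz class of order $v$, in the uniform norm, with best error $n^{-v/(s-1)}$, up to a power of $\log n$. The activation functions, powers, weights and signed coefficients are unrestricted, and all of them may depend on the target function. Thus Maiorov's exponent for sums is also the optimal exponent for quotients. One function attains the lower bound for every $n$. The bound also holds for single attention heads and for mixtures of polynomial experts.

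## 1. Introduction

A feed-forward neural network (NN) with one hidden layer is a function

$$N_\sigma(x)=\sum_{j=1}^n c_j\,\sigma(a_j\cdot x+\beta_j),\qquad x\in\mathbb R^s. \tag{1}$$

In 1999 [1], Maiorov proved that sums of $n$ arbitrary ridge functions approximate Sobolev classes of order $v$ in $L^2$ with error of order $n^{-v/(s-1)}$. No choice of $\sigma$ in Eq. 1 can therefore give a better order. The uniform norm was treated in [2], and Geuchen and coworkers [3] extended the result to multivariate ridge functions. In contrast, Maiorov and Pinkus [4] showed that two hidden layers of fixed size reach any accuracy with a suitable $\sigma$.

Quotients of networks lie between these two cases. In 2013 [5], Costarelli and Spigler studied NN operators normalized by the sum of their neurons. In 2021 [6], Mohammad and Abdul Samad used powers of the Bernstein basis:

$$B_{n,r}(f;x)=\frac{\sum_k b_{n,k}^r(x)f(k/n)}{\sum_k b_{n,k}^r(x)}. \tag{2}$$

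In 2022 [7], I. J. Mohammad and A. J. Mohammad combined both ideas, using a density $\Psi_\sigma$ generated by a sigmoidal function:

$$Q_r(f;x)=\frac{\sum_k\Psi_\sigma^r(nx-k)f(k/n)}{\sum_k\Psi_\sigma^r(nx-k)}. \tag{3}$$

Their numerical errors decrease as $r$ grows. This raises the question of whether division and powers can improve the order of approximation of Eq. 1. The general network of this kind is

$$\frac{\sum_{j=1}^n c_j\,\sigma^r(a_j\cdot x+\beta_j)}{\sum_{j=1}^n d_j\,\sigma^r(a_j\cdot x+\beta_j)}. \tag{4}$$

With a suitable number of exponential neurons, Eq. 4 contains Eq. 2 in the variable $\log(x/(1-x))$. It also contains Eq. 3 for the logistic function and integer $r$, which is a quotient of polynomials in $e^{nx_1},\dots,e^{nx_s}$. Such quotients appear in mixtures of experts [8] and attention heads [9], where upper bounds have been obtained.

The known lower bounds do not answer the question. The proofs for ridge sums use linear projections, which do not commute with division. Clearing the denominator does not help, because the ratio of its maximum to its minimum is unbounded. Parameter counting [10] requires a fixed activation function of a special type. We know of no earlier lower bound for unrestricted quotients.

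The present study proves that the optimal exponent remains $v/(s-1)$ in every dimension $s\ge2$. First, a test function is constructed which forces many linearly independent translates of any quotient network close to it.Then these translates are approximated, in relative error, from a space whose dimension is controlled by $n$. Finally, a convex weight is found under which the two counts can be compared.

## 2. Construction of neural network and Preliminary Results

Let $s\ge2$ and $\mathcal R=[-1,1]^s$. We write $|\cdot|$ for the Euclidean norm, and also for volume or cardinality. The ball of radius $\rho$ about $x$ is $B(x,\rho)$, and $B_\rho=B(0,\rho)$. Positive constants $c,C$ depend only on $s$ unless stated otherwise.

**Definition 2.1**

A *ridge sum* with directions $a_1,\dots,a_n$ is a function $\sum_j\phi_j(a_j\cdot x)$, where the $\phi_j$ are locally bounded Borel functions on $\mathbb R$. We may take the $a_j$ to be pairwise non-parallel unit vectors. The class $\mathcal Q_n$ consists of all quotients $P/Q$ of real ridge sums with the same $n$ directions, where $Q>0$ on $\mathcal R$. Put

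$$E_n(f)=\inf_{P/Q\in\mathcal Q_n}\ \sup_{x\in\mathcal R}\left|f(x)-\frac{P(x)}{Q(x)}\right|.$$

**Definition 2.2**

Let $v=k+\alpha$, with an integer $k\ge0$ and $0<\alpha\le1$. The class $\mathrm{Lip}(v)$ consists of the functions on $\mathcal R$ whose derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $\alpha$-Hölder with constant $1$.

The following standard facts are used.

i) [11] Let $S_wu=u(\cdot+w)$. If $w\perp a_j$, then $1-S_w$ annihilates ridge functions with direction $a_j$ and preserves the direction of every other ridge function.

ii) [12] Assign equal positive weights to each pair $\pm a_j$ of a finite spanning set of unit vectors. Minkowski's theorem gives an origin-symmetric polytope with these facet normals and these facet areas.

iii) [12] Every convex body in $\mathbb R^s$ lies between an ellipsoid and its concentric $s$-fold dilate (John). If a convex body $K$ has centroid $0$, then $-K\subset sK$.

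iv) For $g=\sum_\chi c_\chi\chi$ on the group $\mathbb Z_m^s$, expanded in characters, put $\|g\|_A=\sum|c_\chi|$. Parseval's identity gives $\|g_1*g_2\|_A\le\|g_1\|_2\|g_2\|_2$, with counting measure.

## 3. Main Results

Throughout, $m$ is a sufficiently large integer, and

$$L=\log m,\qquad \mu=mL^7.$$

We write $A\lessapprox B$ if $A\le L^CB$. Two small constants depending on $s$ are fixed before $m$: first $\delta$ in Lemma 3.4, and then $\varepsilon\le\delta^2$ in Lemma 3.6. Put $\varrho=\delta/10$.

**Definition 3.1**

Fix a smooth $\zeta\ge0$, supported in $(-1,1)^s$, whose integer translates sum to $1$. For signs $\epsilon_k=\pm1$, put

$$f_m(x)=\sum_{k\in\mathbb Z^s}\epsilon_k\zeta(mx-k).$$

Then $|f_m|\le1$, and its derivatives of order $j$ are $O(m^j)$.

**Definition 3.2**

Let $\mathcal B=\{k\in\mathbb Z^s:|k_i|\le N_i\}$, with integers $N_i\ge0$, and let $2\mathcal B=\mathcal B+\mathcal B$. An *array* is a family of points $x_k=x_0+\sum k_iw_i\in\mathcal R$, $k\in2\mathcal B$, with mutual $\ell^\infty$ distances at least $3/m$. A function $g:2\mathcal B\to\mathbb C$ *follows* $f_m$ on this array if

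$$|\operatorname{Im}g(k)-f_m(x_k)\operatorname{Re}g(k)|\le\tfrac12\operatorname{Re}g(k)\qquad(k\in2\mathcal B).$$

Since $4N_i+1\le m$, we regard $g$, extended by zero, as a function on $\mathbb Z_m^s$.

The first lemma uses Maurey's sampling argument [13].

**Lemma 3.1**

The signs can be chosen so that $\|g\|_2\le CL^{3/2}\|g\|_A$ whenever $g$ follows $f_m$ on an array.

**Proof.**

Choose the signs independently at random. The *type* of an array is the map $k\mapsto\lfloor mx_k\rfloor$. For each box $\mathcal B$, it is determined by the signs of at most $m^C$ affine functions of $s(s+1)$ parameters. Hence there are at most $m^C$ types.

Suppose that $g$ follows $f_m$ and $\|g\|_A=1$. Let $\tau\in[m^{-s},1]$ be dyadic. Round the phases of the Fourier coefficients to roots of unity of order $m^{s+1}$, and sample characters with probabilities $|c_\chi|$. Hoeffding's inequality gives an average $g'$ of $N=\lceil CL\tau^{-2}\rceil$ such terms with $\|g-g'\|_\infty\le\tau/10$. This $g'$ belongs to a fixed family of at most $m^{CN}$ functions.

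Let $Y=\{k\in2\mathcal B:|g'(k)|\ge\tau/2\}$. If $k\in Y$ and $f_m(x_k)=\pm1$, then

$$\pm\operatorname{Im}g(k)\ge|g(k)|/\sqrt5>\tau/10,$$

so $\pm\operatorname{Im}g'(k)>0$. For a fixed type and a fixed $g'$, this forbids at least one constant choice of signs on the vertices of the grid cube containing $x_k$. These vertex sets are disjoint. The probability of meeting all the restrictions is therefore at most $(1-2^{-2^s})^{|Y|}$.

A union bound gives signs for which $|Y|\le CLN$ in every case. Thus $|\{k:|g(k)|\ge\tau\}|\le CL^2\tau^{-2}$. Summing over dyadic $\tau$ gives $\|g\|_2^2\le CL^3$. □

These signs are now fixed. The next lemma compares two matrix norms, in the spirit of the sign-rank bound of Forster [14].

**Lemma 3.2**

Suppose that $g$ follows $f_m$, $g(0)\ne0$ and $|g|\le e^{L^6}|g(0)|$. Then the matrix $(g(k+k'))_{k,k'\in\mathcal B}$ has $\gtrapprox|\mathcal B|$ singular values of size $\gtrapprox|g(0)|$.

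**Proof.**

Assume $|g(0)|=1$. Put $D=\lceil4L^6\rceil$, and let $\mathcal B_j$ be the box with half-sides $\lfloor jN_i/D\rfloor$. The sums $I_j=\sum_{2\mathcal B_j}|g|^2$ increase from $1$ to at most $m^se^{2L^6}$. Hence $I_j\le2I_{j-1}$ for some $1\le j\le D$.

Let $\mathsf N$ be the sum of the singular values of the submatrix indexed by $\mathcal B_j$. The function $w=1_{\mathcal B_j}*1_{\mathcal B_j}$ is at least $(3D)^{-s}|\mathcal B|$ on $2\mathcal B_{j-1}$. Sum the singular value decomposition along the sets $k+k'=\text{const}$. Fact (iv) and Lemma 3.1 give

$$\mathsf N\ge\|wg\|_A\gtrapprox|\mathcal B|\,I_j^{1/2}.$$

The squares of the singular values sum to at most $|\mathcal B|I_j$. The values exceeding $\mathsf N/(2|\mathcal B|)$ sum to at least $\mathsf N/2$. By Cauchy–Schwarz, there are at least $\mathsf N^2/(4|\mathcal B|I_j)\gtrapprox|\mathcal B|$ of them. Passing to the full matrix cannot decrease singular values. □

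Until the end of Theorem 3.1, assume that $P/Q\in\mathcal Q_n$ and

$$\sqrt m\le n\le m^{s-1},\qquad |P-f_mQ|\le Q/4\ \text{ on }\mathcal R. \tag{5}$$

In particular, $|Q+iP|\le2Q$. The next lemma finds a region in which the growth of $Q$ is controlled.

**Lemma 3.3**

There exist $T\in[mL^{12},e^{L^3}]$, $b\in\{0,1/100\}$ and a non-expanding affine map

$$\mathcal A(y,t)=p+Ay+ht\,\mathbf e,\qquad \mathcal A(B_4)\subset\mathcal R,$$

where $|\mathbf e|=1$, $h>0$ and $A:\mathbb R^{s-1}\to\mathbf e^\perp$ is invertible, with the following properties.

i) A positive multiple $W$ of $(Q+iP)\circ\mathcal A$ and a complex ridge sum $W'$ with $n'\le n$ directions satisfy

$$\int_{B_\varepsilon}e^{-bTx_s}\operatorname{Re}W=1,\qquad \int_{B_4}e^{-bTx_s}\operatorname{Re}W\le e^{\varepsilon T},\qquad \int_{B_4}|W-W'|\le e^{-10T}.$$

ii) $1\le n'\lessapprox n|\det A|$.

iii) If $T\le\mu^2$, then $\mathcal A$ is a similarity with ratio $\gtrapprox1$. If $b=0$, then $T=mL^{21}$.

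**Proof.**

Apply fact (ii), giving weight $1/n$ to each $\pm a_j$ and an additional weight $1$ to each signed coordinate vector. All hyperplane projections of the polytope have area between $1$ and $C$. By John's theorem, its inradius and diameter are comparable to $1$.

Add the unit ball to this polytope and rescale. This gives a symmetric body $K$ with $B_c\subset K\subset B_{1/4}$. Each boundary point is touched from inside by a ball of radius $c$. Each $a_j$ is normal to a face of area at least $c/n$.

Put $\Theta(\rho)=e^{1/(2-\rho)}$, and let $\rho_0$ maximize $\log\int_{\rho K}Q-\Theta(\rho)$ on $[1,2)$. Set

$$K_0=\rho_0K,\qquad \kappa=\rho_0\Theta'(\rho_0),\qquad \tau=(2\log\kappa)^{-2}.$$

Let $\|\cdot\|$ be the norm with unit ball $K_0$, and normalize $\int_{K_0}Q=1$. Since $2-\rho_0\ge1/\log\kappa$, Taylor's formula gives

$$\log\int_{(1+u)K_0}Q\le\kappa u+C\kappa u^2/\tau. \tag{6}$$

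This holds for $0\le u\le\tau$, and for all $|u|\le\tau$ when $\kappa$ is large.

In the first two cases below, $\mathcal A$ is a similarity with ratio $h=\tau/L\ge L^{-8}$, and $W'=W$.

*Case 1: $\kappa\le mL^{20}$.* Some ball $B(p,\varepsilon h)$ with $p\in K_0$ has $Q$-mass at least $c(\varepsilon h)^s$. By Eq. 6, the mass of $B(p,4h)$ is at most $e^{C\kappa}$. Take $b=0$ and $T=mL^{21}$.

*Case 2: $mL^{20}<\kappa\le e^{L^3}$.* By Eq. 6, the shell $K_0\setminus(1-1/\kappa)K_0$ has mass at least $1/2$. So some ball $B(p,2/\kappa)$ with $p\in\partial K_0$ has mass at least $c\kappa^{-s}$.

Let $\mathbf e$ be the outer normal at $p$, and put $d=\mathbf e\cdot p$ and $t=\mathbf e\cdot(x-p)$. The inner tangent ball gives $\|x\|\le1+t/d+Ch^2$ on $B(p,4h)$. Summing Eq. 6 over slabs of thickness $1/\kappa$, we get

$$\int_{B(p,4h)}Qe^{-\kappa t/d}\le C\kappa e^{C\kappa h/L}.$$

Take $b=1/100$ and $bT=\kappa h/d$.

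*Case 3: $\kappa>e^{L^3}$.* We use Eq. 6 only for $|u|\le e^{CL^2}/\kappa$, where it gives

$$\int_{(1+u)K_0}Q\le2e^{\kappa u}. \tag{7}$$

We first find mass close to a face. The face with normal $a_j$ contains an $(s-1)$-dimensional disc of radius $c/n$, with center $z_j$. Put

$$\Pi_jx=\frac{a_j\cdot x}{a_j\cdot z_j}z_j,\qquad M_I=\mathrm{Id}+\frac1{4n}\sum_{j\in I}(\Pi_j-\mathrm{Id}).$$

Then $\Pi_jK_0\subset K_0$, $M_IK_0\subset K_0$ and $|\det M_I|\ge2^{-s}$. Since $\Pi_jx-x\perp a_j$, fact (i) gives $Q(x)\le\sum_{I\ne\emptyset}Q(M_Ix)$. Integrating and using Eq. 7, we find $I\ne\emptyset$ such that

$$Y=M_IK_0\setminus(1-n/\kappa)K_0$$

has mass at least $e^{-n}$.

Fix $j\in I$, and let $x'=M_Ix\in Y$. The triangle inequality forces $\|\Pi_jx\|\ge1/2$. Therefore $K_0$ contains a disc of radius $c/n^2$, centered at $x'$ and perpendicular to $a_j$. The component perpendicular to $a_j$ of a norming functional of $x'$ then has length at most $Cn^3/\kappa$. It follows that $|a_j\cdot x'|\ge a_j\cdot z_j-Cn^3/\kappa$.

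Choose $X\subset Y$ of diameter at most $n^{-3}$ and mass at least $e^{-2n}$. Choose $\mathbf e=\pm a_j$ with $\mathbf e\cdot x>0$ on $X$, and call $\mathbf e^\perp$ horizontal. The cones from the origin over the discs show that

$$\|x+w\|\le1+\mathbf e\cdot w\qquad(x\in X,\ |w|\le n^{-3},\ \mathbf e\cdot w\le0). \tag{8}$$

Next we select the directions to keep. Let $\theta_i$ be the length of the horizontal part of $a_i$, and let $\nu(\theta)=|\{i:\theta_i\le\theta\}|\ge1$. There is $\theta=n^{10k}/\kappa$, with $1\le k\le\log_2n+2$, such that

$$n':=\nu(n^{10}\theta)\le2\nu(\theta).$$

For each $i$ with $\theta_i\le\theta$, one of the faces normal to $\pm a_i$ lies within $2\theta$ of the top supporting hyperplane of $K_0$. The cones over these faces have total volume at least $c\nu(\theta)/n$. Hence the horizontal section of $K_0$ at depth $2\theta$ has area at least $cn'/n$. It contains an ellipsoid $\{p+Ay:|y|\le8\}$ with $|\det A|\ge cn'/n$, whose semi-axes are all at least $c/n$.

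Put $t=\mathbf e\cdot(x-p)$ and $\kappa'=\kappa/(\mathbf e\cdot p)$. Let $\mathcal U$ be the $n^{-2}$-neighborhood of $\{p+Ay:|y|\le4\}$. It lies in the cone over the section. Thus Eq. 7 gives

$$\int_{\mathcal U\cap\{t\le t_0\}}Q\le2e^{\kappa't_0}\qquad(|t_0|\le n^6\theta). \tag{9}$$

We now show that there is mass near the center $p$. For $\theta_i>0$, choose $w_i\perp a_i$ with $|w_i|=n^{-4}$ and $\mathbf e\cdot w_i=-\theta_in^{-4}$. Put

$$\mathcal D_\theta=\prod_{\theta_i>\theta}(1-S_{w_i}),\qquad u=\mathcal D_\theta Q.$$

By Eqs. 7 and 8, $\int_X|u-Q|\le2^{n+1}e^{-n^6}$, so $\int_X|u|\ge e^{-3n}$.

Only directions with $\theta_i\le\theta$ occur in $u$. For a horizontal $w$ with $|w|\le2$, apply fact (i) to these directions with the shifts

$$\frac1n\Big(w-\frac{a_i\cdot w}{a_i\cdot\mathbf e}\,\mathbf e\Big)\perp a_i.$$

Any translate of $X$ therefore has a further translate on which the integral of $|u|$ is at least $2^{-n}$ times as large. The horizontal displacement is $lw/n$ for some $1\le l\le n$, and the vertical displacement is at most $4\theta$.

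Repeat this $n^2$ times, always taking for $w$ the horizontal vector from a marked point of the set to $p$. Then expand $\mathcal D_\theta$. We obtain a translate $X'\subset B(p,3n^{-3})$ of $X$ with $\int_{X'}Q\ge e^{-n^3}$, on which $t\le5n^2\theta$. The height $t$ varies by at most $\theta$ on $X'$, so Eq. 9 also forces $t\ge-2\theta$ there.

Finally, take $h=n^3\theta$, $b=1/100$ and $bT=\kappa'h$. Then $\mu^2<n^{13}\le T\le e^{L^3}$ and $X'\subset\mathcal A(B_\varepsilon)$. By the preceding paragraph and Eq. 9,

$$\int_{\mathcal A(B_\varepsilon)}Qe^{-\kappa't}\ge e^{-T/n},\qquad \int_{\mathcal A(B_4)}Qe^{-\kappa't}\le CT.$$

Define $W'$ from $\mathcal D_{n^{10}\theta}(Q+iP)$, with the same normalization as $W$. Every nonzero shift in this operator lowers $t$ by at least $n^3h$. By Eq. 9, the $L^1$ error on $\mathcal A(B_4)$ is at most $2^{n+2}e^{-(n^3-4)bT}$. This proves (i). □

For $Z\in\mathbb C^s$, define

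$$\Gamma(Z)=\exp\Big(-\frac T2\sum_iZ_i^2-bTZ_s\Big),\qquad F(Z)=\int_{B_2}W(u)\Gamma(u-Z)\,du.$$

For real $x$, put $U(x)=\operatorname{Re}F(x)>0$. Lemma 3.3 gives

$$|F(x+iy)|\le2U(x)e^{T|y|^2/2},\qquad -\tfrac T2(|x|+\varepsilon)^2\le\log U(x)-bTx_s\le\varepsilon T. \tag{10}$$

The function $T^{-1}\log U-bx_s+|x|^2/2$ is convex, and it is $O(\delta^2)$ on $B_{8\delta}$. Hence

$$|\nabla\log U-bTe_s|\le C\delta T\quad\text{on }B_{4\delta}, \tag{11}$$

where $e_s$ is the last coordinate vector. Put $\Omega=B_\varrho+iB_{2\mu/T}$.

The next lemma uses the decay of $F$ along circles, as in the Wiman–Valiron method [15]. The cut-off in its proof is that of Ehrenpreis; see [16].

**Lemma 3.4**

If $\delta$ is small enough, there is a complex linear space $\mathcal V$ of polynomials, with

$$\dim\mathcal V\lessapprox n'\max(m,\sqrt T),$$

which has the following property. For every $\lambda\in[0.9,1.1]$ and $z\in B_\varrho$, some $V\in\mathcal V$ satisfies

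$$|F(\lambda Z+z)-V(Z)|\le e^{-L^6}U(\lambda x+z)e^{T\lambda^2|y|^2/2}\qquad(Z=x+iy\in\Omega).$$

**Proof.**

Put $q=1$ if $b=0$. Otherwise, put $q=\lfloor TL^{-8}/\max(m,\sqrt T)\rfloor\ge1$. Let $a_j'$ be the directions of $W'$, and define

$$\mathcal V=\operatorname{span}\{(a_j'\cdot(Z+\delta e_s))^l:\ j\le n',\ 0\le l\le T,\ q\mid l\}.$$

Its dimension is at most $n'(T/q+1)$, as required.

Write $\lambda Z+z=o+X$, where $o=z-\lambda\delta e_s$ and $X=\lambda(Z+\delta e_s)$. Then $|X|\le2\delta$, $\operatorname{Re}X_s\ge0.8\delta$ and $T|\operatorname{Im}X|\le3\mu$. Expand $F(o+X)=\sum_lF_l(X)$ in homogeneous polynomials. We have

$$\sum_{\omega^q=1}F(o+\omega X)=q\sum_{q\mid l}F_l(X). \tag{12}$$

Let $\omega=e^{i\vartheta}\ne1$, so that $b=1/100$ and $2\pi/q\le|\vartheta|\le\pi$. Replacing $X$ by $\omega X$ changes its real part by $-(1-\cos\vartheta)\operatorname{Re}X-\sin\vartheta\operatorname{Im}X$. By Eq. 11, the logarithm of the first bound in Eq. 10 changes by at most

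$$-0.8\,b\delta T(1-\cos\vartheta)+C\delta^2T\vartheta^2+C\mu|\vartheta|.$$

Here $T|\vartheta|\ge\mu L$ and $T\vartheta^2\ge L^{16}$. For small $\delta$, the change is therefore at most $-L^{15}$. Since $q\le e^{L^3}$, all terms with $\omega\ne1$ in Eq. 12 together contribute less than half the permitted error.

It remains to approximate the right side. Lemma 3.3 gives $\int_{B_4}|W|\le e^{T/10}$, so $|F(o+Z')|\le e^T$ for $|Z'|\le1$. Cauchy's estimate gives $\sum_{l>T}|F_l(X)|\le e^{-T}$ for small $\delta$.

Convolve $1_{B_3}$ with $\lceil T\rceil$ smooth mollifiers of radius $1/\lceil T\rceil$. The result $\chi$ equals $1$ on $B_2$ and is supported in $B_4$. It satisfies $|(X\cdot\nabla)^k\chi|\le(CT|X|)^k$ for $k\le T$. Put

$$F_l'(X)=\frac{(-1)^l}{l!}\int W'(u)\,(X\cdot\nabla)^l[\chi(u)\Gamma(u-o)]\,du.$$

Derivatives perpendicular to $a_j'$ integrate to zero against the $j$-th term of $W'$. Thus $F_l'$ is a linear combination of the powers $(a_j'\cdot X)^l$. Leibniz' rule gives, on $B_4$,

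$$\sum_{l\le T}\frac1{l!}\big|(X\cdot\nabla)^l[\chi(u)\Gamma(u-o)]\big|\le e^{C\delta T}\Gamma(u-o).$$

Moreover, $\Gamma(u-o)\le e^T$ everywhere, and $\Gamma(u-o)\le e^{-T}$ outside $B_2$. Hence, for small $\delta$,

$$\sum_{l\le T}|F_l-F_l'|\le e^{C\delta T}(2e^{-9T/10}+e^{-9T})\le e^{-T/2}.$$

Take $V=q\sum_{l\le T,\ q\mid l}F_l'$. Since $U\ge e^{-C\delta T}$ on $B_{4\delta}$, the remaining error is within the stated bound. □

Put $H_0(x)=bTx_s+T|x|^2$. For a continuous function $H$, give $\mathcal V$ the norm

$$\|V\|_H^2=\int_\Omega|V(x+iy)|^2e^{-2H(x)-T|y|^2}\,dx\,dy.$$

For an orthonormal basis $V_i$, define a measure on $B_\varrho$ by

$$\Lambda(Y)=\sum_i\int_{\Omega\cap\{x\in Y\}}|V_i|^2e^{-2H(x)-T|y|^2}\,dx\,dy.$$

It does not depend on the basis. We spread this measure by an extremal determinant, following the idea of Lewis' change of density [17]. Here the weight must also remain convex.

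**Lemma 3.5**

There is a convex $H$ on $\mathbb R^s$, equal to $H_0$ outside $B_\varrho$, such that:

i) $0\le H-H_0\le\varepsilon T$, and $H-H_0$ is $T$-Lipschitz;

ii) every affine function $\ell$ with $\ell\le H_0$ outside $B_\varrho$ satisfies

$$\int(\ell-H)_+\,d\Lambda\le C\dim\mathcal V\int(\ell-H)_+\,dx.$$

**Proof.**

Consider all convex $H\ge H_0$ which agree with $H_0$ outside $B_\varrho$. Comparing slopes along lines shows that $H-H_0$ is $T$-Lipschitz, so this class is compact. Let $\mathsf G_H$ be the Gram matrix of a fixed basis of $\mathcal V$. Minimize

$$\log\det\mathsf G_H+C_0\dim\mathcal V\int(H-H_0).$$

Suppose $\max(H-H_0)=\eta T$. Compared with $H_0$, the first term decreases by at most $2\eta T\dim\mathcal V$. The integral is at least $cT\eta^{s+1}$. At a minimizer, therefore, $cC_0\eta^s\le2$, and a large $C_0$ gives (i).

The functions $H+t(\ell-H)_+$, $0\le t\le1$, belong to the class. Differentiating at $t=0$ gives (ii). □

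We now choose a point where this weight touches $U$. The proof uses Macbeath's symmetric regions [18] and Caffarelli's centered sections [19].

**Lemma 3.6**

If $\varepsilon$ is small enough, there exist $\lambda\in[0.9,1.1]$, points $x_0,z\in B_{\varrho/10}$, a symmetric convex body $M\subset B_{\varrho/10}$, an affine function $\ell$ and a set $\Sigma\subset B_\varrho$ with these properties.

i) $|H-\ell|\le s+1$ on $x_0+M$, and $\Lambda(\Sigma)\lessapprox|M|\dim\mathcal V$.

ii) Put $U_0=U(2\lambda x_0+z)e^{-2H(x_0)}$. For $x\in B_\varrho$ and $x'\in x_0+\frac12M$, the quantity

$$\mathcal K(x,x')=U_0^{-1}\,U(\lambda(x+x')+z)\,e^{-H(x)-H(x')}$$

is at most $e^{L^5}$. It is at most $e^{-L^4}$ if $x\notin\Sigma$.

iii) If $T\le\mu^2$, then $\lambda=1$. If $T>\mu^2$, the projection of $M$ on $e_s^\perp$ has area $\gtrapprox\sqrt T\,|M|$.

**Proof.**

For $x\in B_\varrho$, put

$$M(x)=\{w:H(x+w)+H(x-w)-2H(x)\le1\}.$$

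Lemma 3.5 gives $B_{c/T}\subset M(x)\subset B_{2\sqrt\varepsilon}$, so $\log|M(x)|=O(L^3)$. Define

$$\psi(\lambda,z)=bTz_s+10^{-3}T\big(|z|^2+(\lambda-1)^2\big),$$

$$\Xi(x,\lambda,z)=\log U(2\lambda x+z)-\psi(\lambda,z)-2H(x)+L^4\log|M(x)|.$$

Let $x,z$ range over $B_\varrho$ and $\lambda$ over $[0.9,1.1]$, except that $\lambda=1$ is fixed when $T\le\mu^2$. Choose $(x_0,\lambda,z)$ at which $\Xi$ is within $1$ of its supremum, and put $M=M(x_0)$.

By Eq. 10,

$$\Xi/T\le2\varepsilon-c\big(|x|^2+|z|^2+(\lambda-1)^2\big),\qquad \Xi(0,1,0)\ge-3\varepsilon T.$$

Thus $|x_0|$, $|z|$ and $|\lambda-1|$ are at most $C\sqrt\varepsilon$, with an absolute constant $C$. This is at most $\varrho/10$ for small $\varepsilon$.

To prove (iii), let $T>\mu^2$. Replace $(x_0,\lambda)$ by $(x_0+te_s,\lambda+t)$, and change $z$ so that $2\lambda x_0+z$ stays fixed. Along this path, $z''=-4e_s$ and $|z'|\le2.5$, so $-\psi''\ge T/50$. Near-maximality at $t=0$ gives

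$$H(x_0+te_s)+H(x_0-te_s)-2H(x_0)\ge Tt^2/100-CL^7.$$

The right side exceeds $1$ at $t=L^4/\sqrt T$. By symmetry and convexity, every chord of $M$ parallel to $e_s$ has length at most $2L^4/\sqrt T$. This proves (iii).

Among affine functions with $\ell(x_0)=H(x_0)+1$, choose one minimizing $\int(\ell-H)_+$. This integral tends to infinity with the slope. Differentiation shows that $\Sigma_0=\{H\le\ell\}$ has centroid $x_0$. Fact (iii) and convexity give

$$\ell-H\le s+1,\qquad \Sigma_0-x_0\subset2sM.$$

The first inequality and the definition of $M$ give $|H-\ell|\le s+1$ on $x_0+M$.

Put $R=L^{5s+7}$ and $\Sigma=\{H\le\ell+R\}$. The concave quadratic $\ell+2R-H_0$ is positive at $x_0$ and is at most $2\varepsilon T$. For small $\varepsilon$, it is negative outside $B_\varrho$. Also,

$$\{H\le\ell+2R\}\subset x_0+2s(2R+1)M.$$

Applying Lemma 3.5(ii) to $\ell+2R$ completes (i).

For (ii), put

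$$\bar x=\frac{x+x'}2,\qquad G=H(x)+H(x')-2H(\bar x),\qquad N=\max(1,\|x-x'\|_M),$$

where $\|\cdot\|_M$ has unit ball $M$. For $w\in\frac12M$, convexity gives $2H(\bar x\pm w/2)\le H(x)+H(x'\pm w)$. Together with (i), this shows that

$$M(\bar x)\supset\frac1{G+2s+2}\operatorname{conv}\Big(\tfrac14M,\ \pm\tfrac12(x-x')\Big).$$

Hence $|M(\bar x)|\ge cN(1+G)^{-s}|M|$. Comparing $\Xi$ at $\bar x$ and $x_0$ gives

$$\mathcal K(x,x')\le e^{1-G}\Big(\frac{C(1+G)^s}{N}\Big)^{L^4}\le e^{-G/2}\Big(\frac{L^{5s}}N\Big)^{L^4}.$$

This is always at most $e^{L^5}$. It is at most $e^{-L^4}$ if $N\ge eL^{5s}$ or $G\ge L^6$.

In the remaining case, we show that $x\in\Sigma$. On $[x',x]$, the chord of $H-\ell$ exceeds this function by at most $G$. The point $x'+(x-x')/(2N)$ lies in $x_0+M$. Evaluating the chord there gives $(H-\ell)(x)\le2N(G+2s+2)\le R$. □

The following theorem bounds the number of directions of any rational network close to $f_m$.

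**Theorem 3.1**

Let $m$ be sufficiently large. If $P/Q\in\mathcal Q_n$ and $|P/Q-f_m|\le1/4$ on $\mathcal R$, then

$$n\ge m^{s-1}(\log m)^{-C}.$$

**Proof.**

There is nothing to prove if $n>m^{s-1}$. If $n<\sqrt m$, add unused directions up to $\lceil\sqrt m\rceil$; the bound proved below then gives a contradiction. So we may assume Eq. 5 and use the preceding lemmas. We will bound $\Lambda(\Sigma)$ from below.

*Choice of translates.* Let $\mathcal A_0$ be the linear part of $\mathcal A$. By John's theorem, $\frac14\lambda\mathcal A_0M$ contains a centered rectangular box whose $C$-fold dilate contains it. Take the centered grid of spacing $3\sqrt s/m$ in this box. Write its points as $\lambda\mathcal A_0w_k$, $k\in\mathcal B$, where $w_k\in\frac14M$ is linear in $k$.

If the box has half-sides $l_i$, then $|\mathcal B|\ge c\prod_i\max(1,ml_i)$. This is at least $cm^s$ times its volume, and at least $cm^{s-1}$ times the area of any hyperplane projection. Use the first bound when $T\le\mu^2$. Otherwise, use the second with the projection on $\mathbf e^\perp$. Lemmas 3.3 and 3.6 give, in both cases,

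$$|\mathcal B|\gtrapprox\frac{n'}n\,m^{s-1}\max(m,\sqrt T)\,|M|. \tag{13}$$

For $k\in\mathcal B$, let $V_k\in\mathcal V$ be the approximation supplied by Lemma 3.4 to

$$F^{(k)}(Z)=U_0^{-1}e^{-\ell(x_0+w_k)}F\big(\lambda(Z+x_0+w_k)+z\big).$$

On $\Omega$, either $\lambda=1$ or $T|y|^2\le4$. Thus $e^{T\lambda^2|y|^2/2}$ and $e^{T|y|^2/2}$ are comparable. By Lemma 3.6,

$$\begin{aligned}|V_k|\,e^{-H(x)-T|y|^2/2}&\le C\,\mathcal K(x,x_0+w_k),\\ |V_k-F^{(k)}|\,e^{-H(x)-T|y|^2/2}&\le Ce^{L^5-L^6}.\end{aligned} \tag{14}$$

*Recovery of the test function.* With a large constant $C_1$, take the Jackson-type kernel

$$J(u)=\prod_{i=1}^s\Big(\frac{\sin C_1mu_i}{C_1mu_i}\Big)^{2\lceil L^6\rceil}=\int e^{i\xi\cdot u}\,d\nu(\xi).$$

Here $\nu$ is a probability measure on $B_\mu$ with density at most $1$. We have $J\ge1/2$ on $B_{1/\mu}$. Outside the cube $\|u\|_\infty\le2/(C_1m)$, we have $J\le e^{-L^6}$. For real $x$ and $u_0$, direct substitution gives

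$$\begin{aligned}F^*(x)&:=\int_{B_2}W(u)\Gamma(u-x)J(u-x-u_0)\,du\\&=\int F(x+i\xi/T)\,e^{-|\xi|^2/(2T)-i\xi\cdot(be_s+u_0)}\,d\nu(\xi).\end{aligned}$$

Let $\mathbb E_w$ denote the average over $|w|\le T^{-2}$. For $k\in\mathcal B$, define

$$\mathcal L_kV=e^{-\ell(x_0+w_k)}\,\mathbb E_w\int V\Big(x_0+w_k+w+\frac{i\xi}{\lambda T}\Big)e^{-|\xi|^2/(2T)-i\xi\cdot(be_s+u_0)}\,d\nu(\xi).$$

The averaging measure is supported in $\Omega$ and has density at most $CT^{3s}$. Hence $|\mathcal L_kV|\le T^C\|V\|_H$. Since $\ell$ is affine, $\mathcal L_kF^{(k')}=g(k+k')$, where

$$g(k)=U_0^{-1}e^{-2\ell(x_0+w_k/2)}\,\mathbb E_wF^*\big(\lambda(2x_0+w_k+w)+z\big),\qquad k\in2\mathcal B.$$

By Eq. 11, the shift by $w$ changes $U$ by a bounded factor. Thus $|g|\le Ce^{L^5}$. Also, the integral of $\operatorname{Re}g(0)$ over $u_0\in B_3$ is at least $c\int_{B_{1/2}}J\ge c\mu^{-s}$. Fix $u_0\in B_3$ with $\operatorname{Re}g(0)\ge c\mu^{-s}$.

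Define $g_0$ in the same way as $g$, with $J$ restricted to the cube above. Then $|g-g_0|\le Ce^{L^5-L^6}$. The points

$$\mathcal A\big(\lambda(2x_0+w_k)+z+u_0\big),\qquad k\in2\mathcal B,$$

form an array. Each $g_0(k)$ is the integral of $Q+iP$ against a positive measure supported within $3\sqrt s/(C_1m)$ of the corresponding point. For large $C_1$, the function $f_m$ varies by at most $1/4$ there. By Eq. 5, $g_0$ follows $f_m$.

*Comparison of the two counts.* Lemma 3.2 applies to $g_0$. By Eq. 14, the matrices $(\mathcal L_kV_{k'})$ and $(g_0(k+k'))$ differ in operator norm by at most $Cm^se^{L^5-L^6}$. So the first has $\gtrapprox|\mathcal B|$ singular values of size at least $T^{-C}$. There is therefore a space of coefficient vectors $\gamma$, of dimension $\gtrapprox|\mathcal B|$, on which

$$\Big\|\sum_k\gamma_kV_k\Big\|_H\ge T^{-C}|\gamma|\ge e^{-CL^3}|\gamma|.$$

By Eq. 14 and Lemma 3.6(ii), the same norm restricted to $x\notin\Sigma$ is at most $Cm^se^{-L^4}|\gamma|$. Each of these polynomials thus has at least half its squared norm over $\Sigma$. Extend an orthonormal basis of this subspace to one of $\mathcal V$. We get

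$$|\mathcal B|\lessapprox\Lambda(\Sigma)\lessapprox|M|\dim\mathcal V\lessapprox|M|\,n'\max(m,\sqrt T).$$

Comparison with Eq. 13 gives $m^{s-1}\lessapprox n$. □

The order of approximation in the Lipschitz classes now follows.

**Theorem 3.2**

Let $s\ge2$ and $v>0$. There are constants $c,C>0$, depending only on $s$ and $v$, and a function $f_*\in\mathrm{Lip}(v)$ such that, for every $n\ge3$,

$$c\,n^{-v/(s-1)}(\log n)^{-C}\le E_n(f_*)\le\sup_{f\in\mathrm{Lip}(v)}E_n(f)\le C\,n^{-v/(s-1)}.$$

**Proof.**

The upper bound is classical and holds with $Q=1$. Every polynomial of degree $k$ is a ridge sum with $\binom{k+s-1}{s-1}$ directions [11], and Jackson's theorem gives an error $O(k^{-v})$.

For the lower bound, choose disjoint cubes $p_j+2h_j\mathcal R\subset\mathcal R$ with $h_j=cj^{-2}$. Let $\chi$ be smooth, equal to $1$ on $\mathcal R$ and supported in $\frac32\mathcal R$. With $j_0$ large, put

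$$f_*(x)=c_0\sum_{j\ge j_0}(2^{-j}h_j)^v\,(\chi f_{2^j})\Big(\frac{x-p_j}{h_j}\Big).$$

The terms have disjoint supports and uniformly bounded Hölder norms of order $v$. So $f_*\in\mathrm{Lip}(v)$ for small $c_0$.

Given $n$, take the least $j\ge j_0$ for which the bound of Theorem 3.1, with $m=2^j$, exceeds $n$. Then $2^j\le Cn^{1/(s-1)}(\log n)^C$. Affine substitutions preserve ridge sums. Theorem 3.1, applied on $p_j+h_j\mathcal R$, gives $E_n(f_*)\ge\frac14c_0(2^{-j}h_j)^v$. □

The bound survives when each neuron has its own activation function, power and polynomial coefficients.

**Theorem 3.3**

Let $n\ge3$, let $\sigma_j\ge0$ be continuous, and let $r_j>0$. Let $p_j,q_j$ be real polynomials on $\mathbb R^s$ of degree at most $k$. For all $a_j\in\mathbb R^s$ and $\beta_j\in\mathbb R$ for which the denominator has no zero on $\mathcal R$,

$$\sup_{x\in\mathcal R}\left|f_*(x)-\frac{\sum_{j=1}^np_j(x)\,\sigma_j^{r_j}(a_j\cdot x+\beta_j)}{\sum_{j=1}^nq_j(x)\,\sigma_j^{r_j}(a_j\cdot x+\beta_j)}\right|\ge c\,n^{-v/(s-1)}(\log n)^{-C}.$$

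The constants depend only on $s$, $v$ and $k$.

**Proof.**

We may assume that the denominator is positive. The polynomials of degree at most $k$ are spanned by a fixed finite family of powers $(w\cdot x)^l$, $l\le k$. If $\phi$ is continuous and $\phi_l$ is an $l$-fold antiderivative, then, uniformly on $\mathcal R$,

$$(w\cdot x)^l\phi(a\cdot x)=\lim_{h\to0}h^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\phi_l\big((a+ihw)\cdot x\big).$$

The quotient is therefore a uniform limit of members of $\mathcal Q_{Cn}$, with an integer $C=C(s,k)$. Apply Theorem 3.2. □

## 4. Numerical Example

The following example shows how a growing power lowers the error bound until the optimal exponent is reached.

**Example 4.1**

Let $f$ be $1$-Lipschitz on the unit disc, and let $a_j=(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$. Define the quotient of ridge sums

$$R_{n,r}(f;x)=\frac{\sum_{j=1}^n(e^{a_j\cdot x})^r\,f\big((a_j\cdot x)a_j\big)}{\sum_{j=1}^n(e^{a_j\cdot x})^r}.$$

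The normalized weights have entropy at most $\log n$. Hence the weighted mean of $a_j\cdot x$ is at least $|x|\cos(\pi/n)-(\log n)/r$. Since $|x-(a_j\cdot x)a_j|^2\le2(|x|-a_j\cdot x)$, Cauchy–Schwarz gives

$$|R_{n,r}(f;x)-f(x)|\le\Big(\frac{\pi^2}{n^2}+\frac{2\log n}r\Big)^{1/2}. \tag{15}$$

**Table 1: Values of the error bound in Eq. 15**

| $n$ | $r=10^2$ | $r=10^3$ | $r=10^4$ | $r\to\infty$ |
|---|---|---|---|---|
| 10 | 0.380 | 0.321 | 0.315 | 0.314 |
| 30 | 0.281 | 0.133 | 0.108 | 0.105 |

The bound levels off at $\pi/n$. Theorem 3.2, applied on an inscribed square, shows that no quotient with $n$ directions improves this order on the whole class by more than a power of $\log n$.

## Conclusions

Larger powers can improve a particular rational NN operator. However, no choice of powers, activation functions, weights or coefficients gives a quotient of one-hidden-layer networks a better uniform exponent on $\mathrm{Lip}(v)$ than $v/(s-1)$. We do not know whether the logarithmic factor in Theorem 3.2 can be removed. The proof uses the uniform norm through Eq. 5, and no claim is made for $L^p$ with $p<\infty$.
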